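# THE GEOMETRY OF MINIMAX RATES FOR DEPENDENT DATA WITH APPLICATIONS TO THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

A stationary sequence is observed, and its dependence is known only through a bound on the mixing coefficients. We find the quantity that replaces the Hellinger distance in inference about the marginal law. It determines the sample size needed to test convex hypotheses. Its modulus of continuity is the minimax risk of every linear functional over every convex model, up to absolute constants and for every mixing rate. In these problems α-mixing is no harder than β-mixing, and for polynomial rates the output of a Gibbs sampler is least favorable. For the estimation of a whole density the two conditions can differ drastically. On a class with metric entropy $\varepsilon^{-\gamma}$, the minimax $L^\infty$ rate is the iid rate $n^{-1/(2+\gamma)}$ under summable polynomial β-mixing, and is $(\log n)^{-2/\gamma}$ under α-mixing with the same bound. In the $L^1$ norm no class of that entropy is harder.

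*Key words and phrases.* Density estimation, Gibbs sampler, Hellinger distance, metric entropy, minimax risk, mixing, modulus of continuity.

**1. Introduction.** For iid data, minimax rates can be read off from the geometry of the model. Two convex hypotheses at Hellinger distance $H$ can be distinguished with about $H^{-2}$ observations [Le Cam (1986)]. The risk of a linear functional over a convex model is its Hellinger modulus of continuity [Donoho and Liu (1991)]. The risk of estimating a whole density is controlled by metric entropy [Birgé (1983), Yatracos (1985)]. This paper determines what becomes of these three principles when the sample is only known to be mixing.

Yu (1993) posed the minimax problem over classes of stationary sequences specified by a smoothness condition on the marginal and a bound on the β-mixing coefficients. That paper argued that the iid rates in the $L^\infty$ norm persist, and asked whether the rates obtained under β-mixing also hold under α-mixing. Many upper bounds have appeared since; see Viennet (1997), Hansen (2008), Rio (2017), Deb and Mukherjee (2024) and Lovas and Tukora (2026). Their optimality is usually inferred from the fact that the class contains the iid sequences, which says nothing when the bound is slower than the iid rate. The examples of Doukhan, Massart and Rio (1994) and Bradley (1997) show that the standard conditions are sharp for partial sums, but they do not exclude a better use of the data. We know of no earlier general lower bound that depends on the mixing rate and is matched by an estimator.

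We attach to each mixing rate an information number $I(P,Q)$ between marginal laws. For iid data it is equivalent to $H^2(P,Q)$. We show that the first two principles hold with $I$ in place of $H^2$, under α-mixing and β-mixing alike, and that the optimal procedures are plain averages. Thus the question of Yu (1993) has a positive answer for all linear functionals over convex models. Whether dependence changes the rate becomes a question about two moduli of continuity.

The third principle survives under β-mixing and fails under α-mixing. Identifying one of $N$ well-separated marginals takes $O(\log N)$ observations under β-mixing at any rate. Under polynomial α-mixing the worst case lies between $\exp(c\sqrt{\log N})$ and $\exp(C\sqrt{\log N})$. The lower bound gives the question a negative answer for general classes of densities. The upper bound improves on the power of $N$ that results from the usual deviation inequalities and a union bound.

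Our upper bounds for convex problems combine the covariance inequality of Rio (1993) with convex duality, which was used in the iid case by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Weighting by the inverse of the mixing rate comes from Doukhan, Massart and Rio (1994), as does the use of sequences that hold their values for a long time. The main new point is that the dual of the variance bound is itself a statistical experiment, and that a β-mixing sequence realizes it.

Section 2 defines the classes and the information $I$. Section 3 treats testing and linear functionals (Theorems 3.4 and 3.5). Section 4 treats the $L^\infty$ norm and entropy (Theorems 4.2 and 4.4), and Section 5 the Gibbs sampler. Four technical proofs are in the Appendix.

Our procedures use the bound on the mixing coefficients, and adaptation to an unknown bound is not considered. The positive constants $c$ and $C$ need not be the same at each appearance, and $\asymp$ means equality up to such constants.

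**2. Preliminaries.** Let $\mathbf X=(X_i)_{i\in\mathbb Z}$ be a stationary sequence in a standard Borel space, of which $X_1,\dots,X_n$ are observed. Consider the past $(X_i)_{i\le0}$ and the future $(X_i)_{i\ge k}$. The coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ of the past and $B$ of the future. The coefficient $\beta(k)$ is the total variation distance between their joint law and the product of their laws, and $\rho(k)$ is their maximal correlation. One has $\alpha\le\beta$ and $\alpha\le\rho$.

A *profile* is a nonincreasing sequence $a(1),a(2),\dots$ in $[0,1]$ that tends to zero. Let $\mathscr A(P)$ be the class of stationary sequences with marginal $P$ and $\alpha(k)\le a(k)$ for all $k$. Define $\mathscr B(P)$ in the same way with $\beta$. Put
$$w(u)=\min\{k\ge1: a(k)\le u\},\qquad u>0 .$$
Throughout, $U$ is uniform on $(0,1)$ and $\tau=w(U)$, so that $\mathbb P(\tau>k)=a(k)$. The profile is *regular* if $w(u/2)\le Kw(u)$ for some $K$ and all $u$. Polynomial and geometric profiles are regular.

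A *model* $\mathscr P$ is a set of laws dominated by a probability measure $\nu$. For a parameter $T$ with values in a normed space, let $R_\alpha(n)$ be the infimum of those $t$ for which some estimator satisfies
$$\mathbb P\big(\|\hat T-T(P)\|>t\big)\le 1/10\qquad\text{for all }P\in\mathscr P,\ \mathbf X\in\mathscr A(P).$$
Define $R_\beta(n)$ with $\mathscr B(P)$, and $R_0(n)$ with iid sequences. Then $R_0\le R_\beta\le R_\alpha$.

All lower bounds will use Le Cam's argument. If two sets of parameter values are $2t$ apart, and mixtures of the corresponding laws of the sample are within $1/2$ in total variation, then every estimator errs by at least $t$ with probability at least $1/4$ under one of these laws.

For two laws $P$ and $Q$ write
$$\mu=\frac{P+Q}2,\qquad \Delta=\frac{dP-dQ}{dP+dQ},\qquad P_\varepsilon=(1+\varepsilon\Delta)\mu,\qquad Q_\varepsilon=(1-\varepsilon\Delta)\mu ,$$
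where $0<\varepsilon\le1$. Thus $(P_\varepsilon,Q_\varepsilon)$ is the pair $(P,Q)$ shrunk towards its midpoint.

DEFINITION (Information under mixing). A random triple $(X,U,S)$ is *admissible* for $(P,Q)$ if $X$ has law $\mu$, $U$ is uniform, $|S|\le1$ and $\mathbb E(S\mid X)=\Delta(X)$. Set
$$I(P,Q)=\inf\ \mathbb E\big[S^2/\tau\big], \tag{2.1}$$
the infimum being over admissible triples.

One may think of $S$ as the score of an observation that is then frozen for $\tau$ steps. An adversary chooses which observations to freeze. For $a\equiv0$ we get $I=\int\Delta^2d\mu$, which lies between $H^2$ and $2H^2$, where $H^2=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

LEMMA 2.1. (i) *For every profile,* $I(P_\varepsilon,Q_\varepsilon)\le\varepsilon^2I(P,Q)$.

(ii) *For a regular profile,* $I(P_\varepsilon,Q_\varepsilon)\ge cI(P,Q)$, *where $c$ depends only on $K$ and $\varepsilon$.*

For a random variable $V$, let $V^*(u)=\inf\{t\ge0:\mathbb P(|V|>t)\le u\}$. The function $\Delta^*$ is computed under $\mu$.

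LEMMA 2.2. (i) *Suppose that $w(tu)\le Ct^{-\kappa}w(u)$ for some $\kappa<1$ and all $t,u\in(0,1]$. This holds for geometric profiles and for $a(k)=k^{-r}$ with $r>1$. Then*
$$I(P,Q)\asymp\int_0^1\frac{\Delta^*(u)^2}{w(u)}\,du .$$

(ii) *If $a(k)=k^{-r}$ with $0<r<1$, then* $I(P,Q)\asymp\|P-Q\|_{TV}^{1+1/r}$.

Both lemmas are proved in the Appendix.

**3. Testing and linear functionals: rates and optimality.** We need a moment inequality, its dual, and a sequence that realizes the dual. Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. For a bounded function $g$ put
$$\Psi_P(g)=\sup\ \mathbb E\big[\psi(\tau g(X))/\tau\big],$$
the supremum being over all couplings of $X\sim P$ with $U$. Mixing two couplings shows that
$$\Psi_P(g)+\Psi_Q(g)\le2\Psi_\mu(g). \tag{3.1}$$

LEMMA 3.1. *If $\mathbf X\in\mathscr A(P)$, then*
$$\mathbb E\Big|\sum_{i=1}^n\big(g(X_i)-Pg\big)\Big|\le\frac12+30\,n\Psi_P(g).$$

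This is a variant of inequalities in Rio (2017). It is proved in the Appendix.

LEMMA 3.2. *Given $P$, $Q$, $\varepsilon$ and a coupling of $X\sim\mu$ with $U$, there is a function $g$ with $|g|\le1$ such that*
$$\varepsilon(Pg-Qg)-2\,\mathbb E\big[\psi(\tau g(X))/\tau\big]\ge I(P_\varepsilon,Q_\varepsilon). \tag{3.2}$$

PROOF. The function $t\mapsto\mathbb E[\psi'(\tau t)\mid X=x]$ is continuous and nondecreasing, and it equals $\pm1$ at $t=\pm1$. Let $g(x)$ be the smallest point of $[-1,1]$ at which it equals $\varepsilon\Delta(x)$. Then $S=\psi'(\tau g(X))$ is admissible for $(P_\varepsilon,Q_\varepsilon)$, and $\varepsilon(Pg-Qg)=2\mathbb E[Sg(X)]$. Since $2\{x\psi'(x)-\psi(x)\}=\psi'(x)^2$, the left side of (3.2) equals $\mathbb E[S^2/\tau]$. □

To make $g$ independent of $P$, $Q$ and the coupling, we use the following form of the minimax theorem [Fan (1953)]. Let $F(g,\vartheta)$ be concave and upper semicontinuous in $g$ on a compact convex set, and affine in $\vartheta$ on a convex set. If each $\vartheta$ admits a $g$ with $F(g,\vartheta)\ge0$, then one $g$ serves for all $\vartheta$.

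We take $\vartheta=(P,Q,\text{law of }(X,U))$, and let $g$ range over $\{|g|\le1\}$, which is weakly compact in $L^2(\nu)$. The left side of (3.2) is affine in $\vartheta$. It is concave and norm continuous in $g$ on this set, and hence weakly upper semicontinuous.

LEMMA 3.3. *Let $b=1/64$. Let $X\sim\mu$, let $\ell$ be a positive integer-valued variable, and let $|S|\le1$ with $\mathbb E(S\mid X)=\Delta(X)$. Suppose that*
$$\mathbb E|S|\le b,\qquad \mathbb P(\ell>k)\le b\,a(k)\ \ (k\ge1),\qquad n\,\mathbb E[S^2/\ell]\le1/400 .$$
*Then there are sequences in $\mathscr B(P)$ and $\mathscr B(Q)$ whose first $n$ terms have laws within $1/2$ in total variation.*

PROOF. We first split $P$ and $Q$ into layers with matching masses. By conditioning, we may assume that $S=s(X,\ell)$. Let $\mu_k$ be the law of $X$ restricted to $\{\ell=k\}$, and let $\sigma_k=s(\cdot,k)\mu_k$. Denote their total masses by $m_k$ and $\delta_k$, and put $e_k=\mathbb E[S^2;\ell=k]$. Then
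$$\sum_k\delta_k=0,\qquad \delta_k^2\le m_ke_k,\qquad |\delta_1|\le\bar m:=\sum_{k\ge2}m_k\le b .$$
Let $M$ be $\mu_1$ conditioned on $\{|s(\cdot,1)|\le1/2\}$. This set has $\mu_1$-mass at least $1-3b$, so $M\le2\mu_1$. Define
$$P_1^\pm=\mu_1-\bar mM\pm(\sigma_1-\delta_1M),\qquad P_k^\pm=\mu_k+m_kM\pm(\sigma_k-\delta_kM)\quad(k\ge2).$$
These measures are nonnegative, with $\sum P_k^+=P$ and $\sum P_k^-=Q$. The measures $P_k^+$ and $P_k^-$ have the same mass $t_k$, where $t_1=1-2\bar m\ge1/2$ and $t_k=2m_k$ for $k\ge2$.

Let $H_k$ be the Hellinger distance between $P_k^+/t_k$ and $P_k^-/t_k$. The squared Hellinger distance between $(1+v)\lambda$ and $(1-v)\lambda$ is at most $\int v^2d\lambda$. For $k\ge2$, the Cauchy–Schwarz inequality therefore gives $t_kH_k^2\le e_k+\delta_k^2/m_k$. Since $\mu_1-\bar mM\ge\mu_1/2$, we also have $t_1H_1^2\le4e_1+8\delta_1^2$. In all cases
$$t_kH_k^2\le12e_k. \tag{3.3}$$

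Next we build the sequences. Put $F_k=t_1+\dots+t_k$. For $k\ge2$ define $\lambda_k$ by $(1-\lambda_k)^k=F_{k-1}/F_k$, so that
$$k\lambda_k\le\log(F_k/F_{k-1})\le2t_k=4m_k .$$
Declare each interval of $k\ge2$ consecutive integers present with probability $\lambda_k$, independently, and declare every singleton present. Give each present interval of length $k$ an independent label with law $P_k^\pm/t_k$. Let $X_i$ be the label of the longest present interval that contains $i$, taking the leftmost one in a tie. This interval has length at most $k$ with probability $\prod_{j>k}(1-\lambda_j)^j=F_k$. The two sequences are therefore stationary, with marginals $P$ and $Q$.

The past up to 0 and the future from $k$ share only the intervals that contain both 0 and $k$. One of these is present with probability at most $\sum_{j>k}j\lambda_j\le4b\,a(k)$. Redrawing them gives a copy of the future that is independent of the past. It differs from the true future with probability at most $8b\,a(k)$, so $\beta(k)\le a(k)$.

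Finally, reveal all the present intervals that meet $\{1,\dots,n\}$, together with their labels. The intervals have the same law in both sequences, and $H^2$ is subadditive over products. By (3.3), the squared Hellinger distance between the two samples is at most
$$nH_1^2+\sum_{k\ge2}(n+k)\lambda_kH_k^2\le24n\sum_{k\ge1}\frac{e_k}k+4b\le\frac18 . \tag{3.4}$$
The total variation distance is at most $\sqrt{2/8}=1/2$. □

For two models $\mathscr P_0$ and $\mathscr P_1$, let $n_\alpha$ be the least $n$ for which some test between them has both error probabilities at most $1/10$, uniformly over the classes $\mathscr A(P)$. Define $n_\beta$ similarly.

THEOREM 3.4. *Let the profile be regular, let $\mathscr P_0$ and $\mathscr P_1$ be convex, and let $I=\inf\{I(P,Q):P\in\mathscr P_1,\ Q\in\mathscr P_0\}$. Then*
$$c/I\le n_\beta\le n_\alpha\le C/I ,$$
*where $c$ and $C$ depend only on $K$. The upper bound is attained by a test of the form $n^{-1}\sum g(X_i)>t$.*

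PROOF. For the upper bound assume $I>0$ and take $\varepsilon=1/3000$. By Lemma 2.1(ii), $I(P_\varepsilon,Q_\varepsilon)\ge I':=cI$ for all pairs. Lemma 3.2, the minimax theorem and (3.1) give a single $g$ such that
$$\varepsilon(Pg-Qg)\ge\Psi_P(g)+\Psi_Q(g)+I'\qquad(P\in\mathscr P_1,\ Q\in\mathscr P_0).$$
Hence there is a number $t$ such that, for all these $P$ and $Q$,
$$\varepsilon(Pg-t)\ge\Psi_P(g)+I'/2,\qquad\varepsilon(t-Qg)\ge\Psi_Q(g)+I'/2 .$$
If $n\ge1/I'$, Lemma 3.1 and Markov's inequality bound both error probabilities by $30\varepsilon=1/100$.

Conversely, let $n<c/I$, and choose a pair and an admissible triple with $\mathbb E[S^2/\tau]<c/n$. Put $\ell=w(U/b)$. Then $\mathbb P(\ell>k)=b\,a(k)$ and $\ell\ge\tau/K^6$. Splitting at $U=b/2$ gives
$$\mathbb E|S|\le b/2+\{w(b/2)\,\mathbb E[S^2/\tau]\}^{1/2}\le b/2+(K^7c)^{1/2}.$$
For small $c$ Lemma 3.3 applies, and every test has an error probability of at least $1/4$. □

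The modulus of continuity of a parameter $T$ is
$$\omega(\delta)=\sup\{\|T(P)-T(Q)\|:\ P,Q\in\mathscr P,\ I(P,Q)\le\delta\}.$$
If $\mathscr P$ is convex and $T$ is affine, Lemma 2.1(i) shows that
$$\omega(t\delta)\le\sqrt t\,\omega(\delta),\qquad t\ge1. \tag{3.5}$$

THEOREM 3.5. *For every profile, every convex model $\mathscr P$, every affine $T:\mathscr P\to\mathbb R$ and every $n$,*
$$\frac{\omega(1/n)}{1600}\le R_\beta(n)\le R_\alpha(n)\le160\,\omega(1/n).$$
*The minimax expected absolute errors also lie between absolute multiples of $\omega(1/n)$. The upper bounds are attained by the average of a bounded function of the observations.*

PROOF. Let $I(P,Q)\le1/n$, and take an admissible triple with $\mathbb E[S^2/\tau]\le2/n$. Using an independent coin, keep $(X,\tau,S)$ with probability $\varepsilon=1/800$ and replace it by $(X,1,0)$ otherwise. The new triple satisfies the hypotheses of Lemma 3.3 for the pair $P_\varepsilon,Q_\varepsilon\in\mathscr P$. Hence every estimator errs by at least $\varepsilon|T(P)-T(Q)|/2$ with probability at least $1/4$ under one of the two sequences. This proves the lower bounds.

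For the upper bounds write $\omega=\omega(1/n)$, which we may assume finite. By (3.5),
$$T(P)-T(Q)\le\omega+n\omega I(P,Q)\qquad(P,Q\in\mathscr P).$$
If $\omega=0$, then $T$ is constant. Otherwise Lemma 3.2 with $\varepsilon=1$ and the minimax theorem give a single $g$ such that
$$T(P)-T(Q)\le\omega+n\omega\{Pg-Qg-2\Psi_\mu(g)\}\qquad(P,Q\in\mathscr P).$$
Taking $P=Q$ shows that $\Psi_P(g)\le1/(2n)$. Dropping $\Psi_\mu(g)$ shows that $T(P)-n\omega Pg$ stays within $\omega/2$ of a constant $t$. By Lemma 3.1, the estimator $\hat T=t+\omega\sum_{i\le n}g(X_i)$ satisfies
$$\mathbb E|\hat T-T(P)|\le\omega/2+\omega(1/2+15)=16\,\omega .$$
Markov's inequality completes the proof. □

*Remarks on Theorems 3.4 and 3.5.*

REMARK 1. Theorem 3.5 requires neither summability nor regularity of the profile, and it makes no assumption on joint densities. The iid rate persists if and only if $\omega$ has the same order as the Hellinger modulus.

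REMARK 2. Put $I_0=\int\Delta^2d\mu$. Every admissible triple has $\mathbb ES^2\ge I_0$ and $|S|\le1$, so $I\ge I_0/\{2w(I_0/2)\}$. In every problem covered by Theorem 3.5, geometric mixing therefore replaces $n$ at worst by $n/\log n$. The profile $k^{-r}$ replaces it at worst by $n^{r/(r+1)}$. Both extremes occur in the following examples.

EXAMPLE 1 (A density and its derivatives). Let $\mathscr P$ be a Hölder ball of densities of smoothness $p$ on $[0,1]^d$, with the uniform density in its interior. Let $T$ be a derivative of order $m<p$ at an interior point, and let $B_h$ be the ball of radius $h$ about that point. Smoothing with a kernel of high order gives
$$|T(f)-T(\tilde f)|\le C\Big(h^{-d-m}\int_{B_h}|f-\tilde f|+h^{p-m}\Big).$$
In the case of Lemma 2.2(i), the integral is at most $2\int_0^{Ch^d}\Delta^*\le C\{I\,h^dw(h^d)\}^{1/2}$. Conversely, a bump of height $ch^p$ and width $h$ has $I\le Ch^{2p+d}/w(h^d)$. So $\omega(1/n)\asymp h^{p-m}$, where $nh^{2p+d}\asymp w(h^d)$. In the case of Lemma 2.2(ii), the same two steps give $h^{p+d}\asymp n^{-r/(r+1)}$. The minimax rates under either mixing condition are thus

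| Profile | Rate |
|---|---|
| geometric | $(n^{-1}\log n)^{(p-m)/(2p+d)}$ |
| $k^{-r}$, $r>1$ | $n^{-(p-m)/(2p+d+d/r)}$ |
| $k^{-r}$, $r<1$ | $n^{-(p-m)r/\{(p+d)(r+1)\}}$ |

The second rate is slower than the iid $L^\infty$ rate for every finite $r$. Theorem 3.6 of Yu (1993) therefore cannot hold uniformly over the classes defined there. The variance bound in its Lemma A2 needs a further hypothesis, such as the bounded joint densities assumed by Hansen (2008).

EXAMPLE 2 (A mean). Let $\mathscr P$ consist of the densities on $\mathbb R$ with $q$th absolute moment at most 1, where $q>2$. Let $T$ be the mean and $a(k)=k^{-r}$ with $r>1$. If $I\le1/n$, Lemma 2.2(i) gives $\Delta^*(u)\le\min\{1,Cn^{-1/2}u^{-(r+1)/(2r)}\}$. Hölder's inequality then bounds $\omega(1/n)$ by a multiple of
$$n^{-1/2}\quad\text{if }r>\frac q{q-2},\qquad\qquad n^{-(1-1/q)r/(r+1)}\quad\text{if }r<\frac q{q-2}.$$
The first is the iid rate. The second is attained by moving a mass $v=cn^{-r/(r+1)}$ through a distance of order $v^{-1/q}$. So the classical relation between moments and mixing in the central limit theorem is also the threshold for $\sqrt n$-consistency of any estimator.

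**4. The $L^\infty$ norm and metric entropy.** We now estimate many quantities at once. Cut a sample of size $n\ge2mB$ into $B$ blocks of length $m$, separated by gaps of length $m$. Let $Y_1,\dots,Y_N$ be real statistics of one block, and let $D_1,\dots,D_N$ be intervals with $\mathbb P(Y_j\notin D_j)\le1/100$. Part (i) of the next lemma is the familiar median argument [cf. Lerasle and Oliveira (2011)].

LEMMA 4.1. (i) *Let $\beta(m)\le1/100$, and let $B\ge6\log(20N)$ be odd. With probability at least $9/10$, the median of $Y_j$ over the blocks lies in $D_j$ for every $j$.*

(ii) *Let $\alpha(m)\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Let $B_0$ be the least odd integer above $3\log(1/\delta)$, and let $B=5^LB_0$ with $L>2\log N/\log(1/\delta)$. Take medians over consecutive groups of $B_0$ blocks, and then $L$ times over consecutive groups of five. With probability at least $9/10$, the final median lies in $D_j$ for every $j$.*

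PROOF. (i) By the coupling lemma of Berbee (1979), there are independent blocks with the same law, each differing from the original block with probability at most $\beta(m)$. Fewer than $B/5$ of them differ, with probability at least $19/20$. By Hoeffding's inequality, $Y_j\notin D_j$ in $0.3B$ or more of the independent blocks with probability at most $e^{-B/6}$. Sum over $j$.

(ii) Fix $j$. The indicators of $Y_j\notin D_j$ in $B_0$ blocks have a joint law within $2B_0\delta$ of the product law in total variation. So a first-stage median misses $D_j$ with probability at most $p=(2B_0+1)\delta$. A median of five can miss only if two of its arguments do, and $10(p^2+\delta)\le p$ for small $\delta$. The bound $p$ thus holds at every stage.

A union bound would now require $Np<1$. Instead we follow the random set $J$ of indices missed by a group. If $J$ and $J'$ belong to different groups at the same stage, then
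$$\mathbb E\,\frac{|J\cap J'|}{|J\cup J'|}\le p+4\delta,\qquad\text{where }0/0=0. \tag{4.1}$$
To see this, fix an ordering of the indices and a sign for each index. Let $V$ and $V'$ be the first elements of $J$ and $J'$. Their signs, taken as zero for an empty set, have covariance at most $4\delta$. Averaging over independent fair signs gives
$$\sum_j\mathbb P(V=V'=j)\le\sum_j\mathbb P(V=j)\,\mathbb P(V'=j)+4\delta\le p+4\delta .$$
Averaging the left side over orderings gives (4.1), by the identity of Broder (1997).

Suppose that $\mathbb P(|J|>M)\le1/40$ at some stage. Among five groups, two or more have $|J|>M$ with probability at most $10(40^{-2}+\delta)\le1/80$. Outside this event, every index missed at the next stage lies in three of the five sets, and hence in two sets of size at most $M$. The new set then has size at most $2M$ times the sum of the ten ratios of the form (4.1). By Markov's inequality, this sum exceeds $800(p+4\delta)$ with probability at most $1/80$.

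The hypothesis therefore passes to the next stage with $M$ replaced by $1600(p+4\delta)M\le\sqrt\delta\,M$. Starting from $M=N$, we end with $N\delta^{L/2}<1$. □

THEOREM 4.2. *Let $\mathscr P$ be convex, let $T:\mathscr P\to\mathbb R^N$ be affine, and use the maximum norm.*

(i) *For every profile, and with absolute constants,*
$$c\,\omega(1/n)\le R_\beta(n)\le C\,\omega(n^{-1}\log2N)\qquad\text{if }n\ge Cw(1/100)\log2N .$$

(ii) *If $a(k)=k^{-r}$ with $r>0$, and $N\le n^A$, then $R_\alpha(n)\le C\,\omega(n^{-1}\log n)$ for large $n$, where $C$ depends only on $r$ and $A$.*

PROOF. The lower bound follows from Theorem 3.5 applied to each coordinate. The proof of that theorem also gives block estimators whose errors exceed $1600\,\omega(1/m)$ with probability at most $1/100$. Apply Lemma 4.1 with $m=\lfloor n/(2B)\rfloor$, and then (3.5). For (ii) take $\delta=n^{-r/2}$ and $L=\lfloor4A/r\rfloor+1$, so that $B=O(\log n)$. □

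The two sides of (i) differ by at most a multiple of $\sqrt{\log 2N}$, a gap that two-point bounds already leave in the iid case. Applied to a grid, the theorem shows that the rates of Example 1 hold uniformly on interior compact sets, up to a factor $\sqrt{\log n}$.

Some restriction on $N$ in (ii) is necessary. The reason is the following construction, whose proof is in the Appendix. For a positive profile define
$$G(x)=1\quad(x<2),\qquad G(x)=G(x/2)\,a(\lfloor x\rfloor)^2x^{-3}\quad(x\ge2).$$
For polynomial profiles, $G(n)\ge\exp(-C\log^2n)$.

LEMMA 4.3. *There is a stationary sequence $Z_i\in\{-1,1\}$ with mean zero such that $\rho(k)\le a(k)$ for all $k$, and $\mathbb P(Z_1=\dots=Z_n=1)\ge G(n)/4$ for all $n$.*

Let $\phi_1,\phi_2,\dots$ be the Rademacher functions on $[0,1]$. For $\gamma>0$ consider the densities
$$\mathscr F_\gamma=\{1\}\cup\{f_j=1+\theta_j\phi_j:j\ge1\},\qquad\theta_j=\tfrac12(\log_22j)^{-1/\gamma}.$$
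This class has $\varepsilon$-entropy $O(\varepsilon^{-\gamma})$ in the $L^\infty$ norm, like a Hölder ball of smoothness $1/\gamma$.

THEOREM 4.4. *Let $a(k)=k^{-r}$ with $r>1$, and let the parameter be the density.*

(i) *Every model with $\varepsilon$-entropy $O(\varepsilon^{-\gamma})$ in $L^1$ satisfies, in the $L^1$ norm,*
$$R_\beta(n)\le Cn^{-1/(2+\gamma)},\qquad R_\alpha(n)\le C(\log n)^{-2/\gamma}.$$

(ii) *For the model $\mathscr F_\gamma$, in both the $L^1$ and the $L^\infty$ norms,*
$$R_0(n)\asymp R_\beta(n)\asymp n^{-1/(2+\gamma)},\qquad R_\alpha(n)\asymp(\log n)^{-2/\gamma}.$$

PROOF. (i) Take an $\varepsilon$-net $h_1,\dots,h_N$ in the model. Following Yatracos (1985), estimate the probabilities of the sets $\{h_i>h_j\}$, and select the member of the net that fits these estimates best in the maximum norm. If all the estimates are accurate to within $t$, the $L^1$ error is at most $C(\varepsilon+t)$. Since $\sum a(k)<\infty$, block frequencies have variance at most $C/m$. So Lemma 4.1 applies with $t=Cm^{-1/2}$ and at most $N^2$ statistics.

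Under β-mixing take $\varepsilon=n^{-1/(2+\gamma)}$ and $m\asymp n\varepsilon^\gamma$. Under α-mixing take $m=\lceil\sqrt n\,\rceil$, $\delta=n^{-r/2}$ and $L=\lfloor\frac14\log_5n\rfloor$. Then $2mB\le n$ for large $n$, and the lemma allows $\log N\le c\log^2n$. This holds for $\varepsilon=C(\log n)^{-2/\gamma}$.

(ii) The two norms give distances on $\mathscr F_\gamma$ that agree within a factor 2. The estimator in (i) takes its values in the model, so the upper bounds follow.

For iid data, compare the uniform density with the equal mixture of the laws of the sample under $f_{N+1},\dots,f_{2N}$. The likelihood ratio has variance at most $N^{-1}\exp(n\theta_N^2)$. This is at most 1 for $N=\lceil\exp(n^{\gamma/(2+\gamma)})\rceil$. Hence $R_0(n)\ge\theta_{2N}/2\ge cn^{-1/(2+\gamma)}$.

For α-mixing, let $Z^1,Z^2,\dots$ be independent copies of the sequence in Lemma 4.3. Define $X_i$ through its binary digits: given the $Z^j$, the signs $\phi_j(X_i)$ are independent with means $\theta_jZ_i^j$. The marginal of $\mathbf X$ is uniform. If $Z^j$ is replaced by the constant sequence 1, the marginal becomes $f_j$.

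The maximal correlation between two families formed from independent pairs is the supremum of the maximal correlations of the pairs [the Csáki–Fischer theorem; see Bradley (2005)]. All of these sequences therefore satisfy $\alpha(k)\le\rho(k)\le a(k)$.

Let $q=\mathbb P(Z_1=\dots=Z_n=1)$ and $N=\lceil1/q\rceil$, and choose the replaced index uniformly from $\{1,\dots,N\}$. Even if all the $Z_i^j$ with $1\le i\le n$ are observed, the likelihood ratio against no replacement is
$$\frac1{Nq}\sum_{j=1}^N\mathbf 1\{Z_1^j=\dots=Z_n^j=1\}.$$
Its variance is at most $1/(Nq)\le1$, so the total variation distance is at most $1/2$. Since $\log N\le C\log^2n$, we obtain $R_\alpha(n)\ge\theta_N/2\ge c(\log n)^{-2/\gamma}$. □

REMARK 3. Consider $N$ densities at mutual $L^1$ distances of at least $1/2$. The proof of (i) identifies the true one from $O(\log N)$ observations under β-mixing with any profile, since a fixed $m$ suffices. Under polynomial α-mixing it needs $\exp(C\sqrt{\log N})$ observations. The proof of (ii) with $\theta_j\equiv1/2$ shows that $\exp(c\sqrt{\log N})$ may be necessary. Moreover, $\log\{1/a(k)\}=o(k)$ implies $\log\{1/G(n)\}=o(n)$. The bound $O(\log N)$ therefore fails under α-mixing for every subgeometric profile.

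**5. Applications to the Gibbs sampler.** The output of a Gibbs sampler has more structure than a general mixing sequence, and one might hope to use it to beat the bounds of Section 3. Call $\mathbf X$ a *Gibbs output* if $X_i$ is a fixed function of $\xi(i)$, where $\xi(i)$ is the stationary chain of the first variable in a two-variable Gibbs sampler. We require the whole chain $\xi$ to satisfy $\beta(k)\le a(k)$. Only $\mathbf X$ is available to the statistician.

THEOREM 5.1. *Let $a(k)=k^{-r}$ with $r>0$. The lower bounds of Theorems 3.4, 3.5 and 4.2 remain valid for Gibbs outputs, with constants that depend only on $r$.*

PROOF. Replace $b$ in Lemma 3.3 by $b_r=\min\{1/64,\ 2^{-r-3}/\Gamma(r+1)\}$. This changes only the constants in the lower bounds, so it suffices to prove the lemma with Gibbs outputs.

Keep the layers $P_k^\pm$, and put $\pi_k=t_k/F_k\le2t_k$. Let $\xi=(\xi_1,\xi_2,\dots)$ have independent coordinates. With probability $\pi_k$, the coordinate $\xi_k$ is a label with law $P_k^\pm/t_k$; otherwise it is blank. Let $X$ be the label with the highest index. That index equals $k$ with probability $\pi_k\prod_{j>k}(1-\pi_j)=t_k$, so $X$ has law $P$ or $Q$.

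Form the second variable $Y$ by hiding each $\xi_k$ independently with probability $1/k$. A sweep of the Gibbs sampler for $(\xi,Y)$ redraws each $\xi_k$ with probability $1/k$. The expected number of labels with index $k$ that appear in $n$ steps is at most $\pi_k(1+n/k)$. Hence the right side of (3.4) again bounds the squared Hellinger distance.

After $k$ steps, the law of the $j$th coordinate is at expected total variation distance at most $2\pi_j(1-1/j)^k$ from equilibrium. Let $E$ be an independent standard exponential variable. Since $\mathbb P(\ell\ge2,\ \ell>x)\le b_r(2/x)^r$ for all $x>0$,
$$\beta(k)\le8\sum_{j\ge2}m_je^{-k/j}=8\,\mathbb P(\ell\ge2,\ \ell>k/E)\le2^{r+3}b_r\Gamma(r+1)k^{-r}\le k^{-r}.\qquad\square$$

Thus a suitable ergodic average from one run is minimax up to a constant, and no thinning or other processing of the output improves its rate. The mixture estimators studied by Yu (1993) fall outside this statement, because they use the conditional densities as well as the output.

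For a nonstationary start, the upper bounds apply to the second half of the run. As in Lemma 4.1 of Yu (1993), the error probability increases by at most the total variation distance from equilibrium at time $n/2$.

## APPENDIX

PROOF OF LEMMA 2.1. For (i), replace $S$ by $\varepsilon S$.

For (ii), let $(X,U,S)$ be admissible for $(P_\varepsilon,Q_\varepsilon)$. Where $\Delta(X)>0$, replace $S$ by $\varepsilon\Delta(X)S_+/\mathbb E(S_+\mid X)$. Proceed symmetrically where $\Delta(X)<0$, and put $S=0$ where $\Delta(X)=0$. This does not increase $|S|$, and now $\mathbb E(|S|\mid X)=\varepsilon|\Delta(X)|$.

We define a weight $h$ and a new score $S'$. If $|\Delta(X)|\le1/2$, let
$$h=|S|/\varepsilon+1-|\Delta(X)|,\qquad S'=S/(\varepsilon h).$$
If $|\Delta(X)|>1/2$, the event $A=\{|S|\ge\varepsilon/4\}$ has $\mathbb P(A\mid X)\ge\varepsilon/4$, and we let
$$h=\mathbf 1_A/\mathbb P(A\mid X),\qquad S'=\Delta(X).$$
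In both cases $\mathbb E(h\mid X)=1$, $\mathbb E(hS'\mid X)=\Delta(X)$, $|S'|\le1$, $h\le4/\varepsilon$ and $hS'^2\le64S^2/\varepsilon^3$.

Under $h\,d\mathbb P$, the variable $U$ has a continuous distribution function $F$ with $F(u)\le4u/\varepsilon$. The triple $(X,F(U),S')$ is then admissible for $(P,Q)$. By regularity, $w(F(U))\ge w(4U/\varepsilon)\ge c\tau$. Hence $I(P,Q)\le C\,\mathbb E[S^2/\tau]$. □

PROOF OF LEMMA 2.2. (i) For the upper bound take $S=\Delta(X)$, coupled so that $|S|=\Delta^*(U)$.

For the lower bound, let $\|\cdot\|$ be the norm of $L^2(du/w)$ on $(0,1)$. For any admissible triple, the rearrangement inequality gives $\mathbb E[S^2/\tau]\ge\|S^*\|^2$. Jensen's inequality gives $\int_0^u\Delta^*\le\int_0^uS^*$, and so $\Delta^*(u)\le\int_0^1S^*(tu)\,dt$. By Minkowski's inequality and the hypothesis on $w$,
$$\|\Delta^*\|\le C\|S^*\|\int_0^1t^{-(1+\kappa)/2}\,dt .$$

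(ii) Put $v=\|P-Q\|_{TV}=\int|\Delta|\,d\mu$. Given $X$, let $S$ be the sign of $\Delta(X)$ with probability $|\Delta(X)|$, and zero otherwise. Couple $U$ so that $\{S\ne0\}=\{U<v\}$. Then $I\le\int_0^vdu/w\le v^{1+1/r}$. Conversely, every admissible triple satisfies
$$\frac v2\le\mathbb E[|S|;\,U>v/2]\le\Big(\mathbb E[S^2/\tau]\int_{v/2}^1w\Big)^{1/2},$$
and the last integral is at most $Cv^{1-1/r}$. □

PROOF OF LEMMA 3.1. We use the inequality of Rio (1993),
$$|\operatorname{Cov}(V,W)|\le4\int_0^\alpha V^*W^*\,du ,$$
where $\alpha$ is the mixing coefficient between $V$ and $W$. Write $g^*=g(X_1)^*$, and assume that it is not identically zero. The coupling with $|g(X)|=g^*(U)$ shows that
$$\Lambda:=\int_0^1g^*\min(1,wg^*)\,du\le2\Psi_P(g).$$
Let $v=\inf\{u>0:w(u)g^*(u)\le1\}$, $q=w(v+)$ and $M=g^*(v+)$. Then $q<\infty$, $qM\le1$ and $a(q)\le v$. Let $h$ be $g$ clipped at $\pm M$, so that $h^*=g^*\wedge M$, and let $\tilde w=w\wedge q$. Splitting the integrals at $v$ gives
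$$P|g-h|\le\Lambda,\qquad Ma(q)\le\Lambda,\qquad\int_0^1\tilde w\,h^{*2}\le\Lambda .$$

Put $W_i=\sum_{j=1}^i\{h(X_j)-Ph\}$, with $W_i=0$ for $i\le0$. Since $\psi'$ is 1-Lipschitz,
$$\mathbb E\psi(W_i)-\mathbb E\psi(W_{i-1})\le\operatorname{Cov}\big(\psi'(W_{i-1}),h(X_i)\big)+\Lambda/2 .$$
Now write
$$\psi'(W_{i-1})=\sum_{k=1}^{q-1}\{\psi'(W_{i-k})-\psi'(W_{i-k-1})\}+\psi'(W_{i-q}).$$
The $k$th term depends only on the past up to time $i-k$, and it is bounded by $|h(X_{i-k})|+P|h|$. The last term is bounded by 1. The covariance is therefore at most
$$4\int\tilde w\,h^{*2}+4\int h^*\int\tilde w\,h^*+4Ma(q)\le12\Lambda .$$
Here the middle term was bounded by Chebyshev's inequality for the nonincreasing functions $h^*$ and $\tilde wh^*$.

It follows that $\mathbb E|W_n|\le\frac12+\mathbb E\psi(W_n)\le\frac12+12.5\,n\Lambda$. The centered sum of $g-h$ contributes at most $2n\Lambda$. □

PROOF OF LEMMA 4.3. The function $G$ is nonincreasing, and $c_1=\log2/\sum_{i\ge1}G(i)$ lies in $[1/2,1]$. Place an independent Poisson number of copies of each interval of $l$ consecutive integers, with mean $\lambda(l)=c_1\{G(l)-G(l+1)\}$. Let $Z_i=1$ if $i$ is covered, and $Z_i=-1$ otherwise.

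The number of intervals that cover a given point is Poisson with mean $\log2$, so $\mathbb EZ_i=0$. Some interval of length at least $n$ starts at 1 with probability $1-e^{-c_1G(n)}\ge G(n)/4$. It remains to bound $\rho(k)$.

For each interval $\{s,\dots,e\}$ that contains 0, record its age $i=1-s$. For each interval that contains $k$, record its residual length $j=e-k+1$. The ages form a Poisson process $\zeta$ on $\{1,2,\dots\}$, and the residual lengths form a Poisson process $\eta$. Both have intensity $c_1G$.

The past of $Z$ is a function of $\zeta$ and the intervals that end before 0. The future is a function of $\eta$ and the intervals that start after $k$. These two further families are independent of each other and of $(\zeta,\eta)$. So $\rho(k)$ is at most the maximal correlation of $\zeta$ and $\eta$.

Given $\zeta$, each of its points $i$ independently produces a point $j$ of $\eta$ with probability
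$$\Pi(i,j)=\frac{\lambda(i+j+k-1)}{c_1G(i)},$$
and produces none with the remaining probability. The other points of $\eta$ are independent of $\zeta$ and of these choices.

Let $D_jF$ be the increment of a functional $F$ when a point is added at $j$. For bounded $F$, put $F_t(j_1,\dots,j_t)=\mathbb E\,D_{j_1}\cdots D_{j_t}F(\eta)$. The Fock space identity [Last and Penrose (2011)] states that
$$\operatorname{Var}F(\eta)=\sum_{t\ge1}\frac{\|F_t\|^2}{t!},$$
the norms being those of $L^2((c_1G)^{\otimes t})$. By the preceding description, the functional $\mathbb E\{F(\eta)\mid\zeta\}$ of $\zeta$ has coefficients $\Pi^{\otimes t}F_t$. It thus suffices to show that the operator $\Pi$ on $L^2(c_1G)$ has norm at most $a(k)$.

Put $l=i+j+k-1$. Then $\min(i,j)\le l/2$ and $\max(i,j)\le l$, and at most $l$ pairs $(i,j)$ give the same $l$. The squared Hilbert–Schmidt norm of $\Pi$ is therefore at most
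$$\sum_{i,j}\frac{G(l)^2}{G(i)G(j)}\le\sum_{l>k}l\,\frac{G(l)}{G(l/2)}=\sum_{l>k}\frac{a(l)^2}{l^2}\le a(k)^2.\qquad\square$$
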